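\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GHL}{X^2_{\mathrm{GHL}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{\Large Detecting a Wrong Link Function at the Minimax Rate\\ with Hosmer-Lemeshow Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{\large Summary}
{\small Tests of the Hosmer-Lemeshow (HL) type group observations by their fitted values. If the link of a generalized linear model is wrong, the fitted coefficients generally point in the wrong direction, and it is unclear how much these groups can reveal. We show that they suffice for optimal testing. For logistic regression with $n$ observations and $d$ parameters, the minimax rate for detecting a wrong monotone link is $n^{-2/5}+\sqrt{d/n}$, up to a factor $\sqrt{\log n}$ in the second term only. Nothing is assumed about the covariate distribution, the coefficients, or the smoothness of the true link. We then show that the generalized HL statistic of Surjanovic, Lockhart and Loughin, with about $n^{2/5}$ suitably formed groups and its usual chi-squared critical value, attains the optimal rate $n^{-2/5}$ against all bi-Lipschitz links. This holds in canonical exponential family models, for all designs with small leverages and for $d$ nearly as large as $n^{1/5}$, without any search over directions. The covariance matrix in that statistic is essential: the classical HL test can have no power against a smooth link at any distance $o(n^{-1/4})$.

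\noindent\textit{Key Words:} generalized linear model, goodness-of-link test, Hosmer-Lemeshow test, minimax testing, monotone single-index model}

\section{Introduction}

A generalized linear model (GLM) makes two assertions about the mean response. It is a monotone function of a linear combination of the covariates, and that function is a specified one, such as the logistic or the exponential. The second choice is usually made for convenience, so checking it is one of the main tasks of a goodness-of-fit test.

The test of \citet{hosmer} sorts the observations by fitted value and compares observed and expected totals in $G$ groups. \citet{sll} extended it to a wide family of GLMs. Their generalized HL (GHL) statistic uses the full covariance matrix of the grouped residuals, which gives it a chi-squared limit under the null hypothesis. They studied its power by simulation, and left two suggestions open: that such tests should be especially good at finding a wrong link, and that more groups might give more power.

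There is reason to doubt the first suggestion. Under a wrong link, the limit of the maximum likelihood estimate (MLE) is proportional to the true coefficient vector only in special cases, such as elliptical covariates. In general the groups are slabs in the wrong direction, and positive and negative errors can cancel within them. One might therefore expect an optimal test to have to regroup the data along every possible direction.

We prove that it does not. Our results are as follows.
\begin{enumerate}[(1)]
\item For binary responses, one set of HL groups supports a test that detects every monotone link at distance of order $n^{-2/5}+\sqrt{d\log n/n}$ from the model, under every covariate distribution. For logistic regression, no test improves on $n^{-2/5}+\sqrt{d/(n\log n)}$. Thus covariates cost nothing until there are about $n^{1/5}$ of them (Theorem~\ref{thm:rate}).
\item Against links whose slope is bounded above and below, the GHL statistic alone attains the optimal rate $n^{-2/5}$, with $G$ of order $n^{2/5}$ (Theorem~\ref{thm:ghl}).
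\item With the same groups, the classical HL statistic can miss such a link until its distance from the model reaches $n^{-1/4}$ (Theorem~\ref{thm:hl}). The covariance matrix, introduced to correct the size of the test, therefore also changes the exponent of its detection rate.
\end{enumerate}

Section~\ref{sec:bg} sets up the problem and reviews earlier work. Section~\ref{sec:methods} describes the tests and explains why they succeed, and Section~\ref{sec:disc} discusses what remains open. The conditions and theorems are stated in the Appendix and proved in the Supporting Information.

\section{Background and Notation}\label{sec:bg}

Let $Y$ be a response, $X\in\R^d$ a covariate vector, and $m^*(x)=\Exp(Y\mid X=x)$. For a given inverse link $m$, we test
\begin{equation}\label{eq:hyp}
H_0:\ m^*(x)=m(\beta^\top x)\qquad\text{against}\qquad H_1:\ m^*(x)=F(\gamma^\top x),\quad F\text{ nondecreasing},
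\end{equation}
where $\beta$, $\gamma$ and $F$ are unknown. The function $F$ may have jumps and flat parts.

For a binary response we measure lack of fit by the mean absolute error in the probabilities,
\[
\Delta_1=\inf_{\beta\in\R^d}\Exp|m^*(X)-m(\beta^\top X)|.
\]
This is the total variation distance from the law of $(X,Y)$ to the null laws with the same covariate distribution. Fix $\alpha\in(0,1/2)$. The \emph{minimax separation} $\eps^*(n,d)$ is the infimum of those $\eps$ for which some test, based on $n$ independent copies of $(X,Y)$, has level $\alpha$ under every null law and power at least $1-\alpha$ under every law in $H_1$ with $\Delta_1\ge\eps$. Both requirements range over all distributions of $X$.

The link tests of \citet{pregibon} and \citet{stukel} are directed at parametric families of links. \citet{hh} allowed a nonparametric link with the index of the parametric model. The closest earlier result is that of \citet{hss}, who gave a rate-optimal test when the two indices may differ. They work in fixed dimension, with smooth alternatives and a regular design. Their alternatives need not be monotone, so neither their result nor ours contains the other.

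Tests against general regression functions of smoothness $s\ge d/4$ have the minimax rate $n^{-2s/(4s+d)}$ \citep{gl}, which deteriorates quickly with $d$. Estimating the model $H_1$ gives the rate $n^{-1/3}$, in fixed dimension and under conditions on the covariates \citep{bdj}. Residual-process tests, from \citet{sz} to recent versions with growing dimension \citep{hlx}, have been analysed along given sequences of local alternatives, whereas we require power uniformly over a class. For HL groups, \citet{eke} obtained local power formulas in fixed dimension, and \citet{eeh} studied how link misfit and covariate misfit can be confounded. We know of no earlier minimax result for (\ref{eq:hyp}), or for the GHL test. When the index is \emph{known}, the problem is one-dimensional. In that setting the choice of $n^{2/5}$ cells goes back to \citet{mw}; see also \citet{is} and, for calibration of a given predictor, \citet{tcal}.

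Functions act on vectors coordinatewise, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Given a partition of the observations, $g(i)$ is the group containing $i$ and $n_g$ is the size of group $g$. We write $\Gamma$ for the space of vectors that are constant within groups, and $P_\Gamma$ for the orthogonal projection onto it, which replaces each coordinate by its group mean. Ties in sorting are broken by observation number.

\section{Methods and Test Statistics}\label{sec:methods}

\subsection{A Wrong Link is Visible on the Fitted Scale}

We begin with a population statement. Suppose that $H_1$ holds and that $\beta$ solves the population likelihood equation
\[
\Exp[\kappa(\eta)\{Y-m(\eta)\}X]=0,\qquad \eta=\beta^\top X,
\]
where $\kappa=m'/v(m)>0$ and $v$ is the variance function. Assume that $X$, $Y$ and $m(\eta)$ are integrable.

\begin{proposition}\label{prop:pop}
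If $\Exp[\{Y-m(\eta)\}1(\eta\le u)]=0$ for all $u$, then $m^*(X)=m(\eta)$ almost surely.
\end{proposition}

\begin{proof}
Put $U=\gamma^\top X$, and let $U'$ be a conditionally independent copy of $U$ given $\eta$. By hypothesis $\Exp\{F(U)\mid\eta\}=m(\eta)$. Multiplying the likelihood equation by $\gamma^\top$ therefore gives
\[
0=\Exp[\kappa(\eta)\{F(U)-m(\eta)\}U]=\tfrac12\Exp[\kappa(\eta)\{F(U)-F(U')\}(U-U')].
\]
The last integrand is nonnegative, and is positive when $F(U)\ne F(U')$. Hence $F(U)$ is almost surely a function of $\eta$, and equals its conditional mean.
\end{proof}

So the errors caused by a wrong monotone link never cancel completely along the fitted index. This use of monotonicity comes from learning theory \citep{kalai,ks}. In particular, \citet{gopalan} show that a calibrated predictor whose residuals are orthogonal to the covariates competes with every GLM. Proposition~\ref{prop:pop} does not give the right rate, because the cancellation can be almost complete. In Section~\ref{sec:naive}, an error of size $\eps$ leaves a calibration error of size only $\eps^2$. The next two tests recover what is lost.

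\subsection{A Test for All Monotone Links}\label{sec:split}

Let $Y$ be binary and let $m:\R\to[0,1]$ be continuous and nondecreasing. On the first half of the sample, choose $\tilde\beta$ to minimize $\sum\{Y_i-m(\beta^\top X_i)\}^2$ to within $1$. Put $G=\lceil n^{2/5}\rceil$ and $k=\lfloor n/(2G)\rfloor$. Take $N=Gk$ observations from the second half, sort them by $p_i=m(\tilde\beta^\top X_i)$, and form $G$ groups of size $k$. Define
\begin{align*}
T_1&=\frac1k\sum_{g}\ \sum_{i,j\in g,\ i\ne j}(Y_i-p_i)(Y_j-p_j),\\
T_2&=\max_{\gamma\in\R^d}\sum_i c_i(\gamma)(Y_i-p_i),\qquad c_i(\gamma)=\frac1k\sum_{j\in g(i)}\sign\{\gamma^\top(X_i-X_j)\}.
\end{align*}
The first statistic is an unweighted HL statistic with its diagonal terms removed. The second is a stratified version of the maximum rank correlation of \citet{han}. For a constant $C_0$ depending only on $\alpha$, we reject when
\begin{equation}\label{eq:split}
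T_1>C_0(\sqrt G+d\log n)\qquad\text{or}\qquad T_2>C_0\sqrt{nd\log n}.
\end{equation}

Errors in the group means are found by $T_1$. Errors that cancel within a group must increase with $\gamma^\top X$, apart from the small variation of the $p_i$. They have the same orientation in every group, so they add up in $T_2$. As a result, the costs of the unknown link and of the unknown direction are added and not multiplied. Theorem~\ref{thm:rate} shows that this test is minimax, up to logarithms in the term involving $d$.

\subsection{The Generalized HL Test Statistic}\label{sec:ghl}

The search in $T_2$ is expensive. When the true link has bounded slopes, the GHL statistic makes both the search and the sample splitting unnecessary.

We now condition on the covariates. Let $X^*$ be the $n\times d$ design matrix, of rank $d$, with rows $x_i^\top$ and column space $\cX$. The responses, collected in a vector $Y$, are independent with densities $\exp\{y\theta_i-b(\theta_i)\}$. The model has the canonical link, $m=b'$, so the null hypothesis is $\theta\in\cX$. We measure lack of fit by
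\[
\Delta_2=n^{-1/2}\min_{\eta\in\cX}\|\theta-\eta\|.
\]
Let $\hat\eta\in\cX$ be the vector of fitted linear predictors, which solves $X^{*\top}\{Y-m(\hat\eta)\}=0$. Put $V(\eta)=\diag\{m'(\eta_i)\}$ and $V_n=V(\hat\eta)$. Let $H_n$ be the projection onto $V_n^{1/2}\cX$, and let the rows of $G_n^*$ be the group indicators. The statistic of \citet{sll} is
\[
\GHL=S_n^{1\top}\Sigma_n^+S_n^1,\qquad S_n^1=\frac{G_n^*\{Y-m(\hat\eta)\}}{\sqrt n},\qquad \Sigma_n=\frac1nG_n^*V_n^{1/2}(I-H_n)V_n^{1/2}G_n^{*\top}.
\]
The test rejects above the upper $\alpha$ quantile of $\chi^2_\nu$, where $\nu=\rank(\Sigma_n)$.

For a subspace $\cL\subset\R^n$, define the symmetric matrix $M_\cL(\eta)$ by
\begin{equation}\label{eq:M}
y^\top M_\cL(\eta)y=\max_{w\in\cL}\{2w^\top y-w^\top V(\eta)w\}.
\end{equation}
Equivalently, $V^{1/2}M_\cL V^{1/2}$ is the projection onto $V^{1/2}\cL$. The Pearson residual vector $r$ satisfies $H_nr=0$. Thus $\sqrt nS_n^1=B^\top r$ and $n\Sigma_n=B^\top B$, with $B=(I-H_n)V_n^{1/2}G_n^{*\top}$. It follows that
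\begin{equation}\label{eq:score}
\GHL=\{Y-m(\hat\eta)\}^\top M_{\cX+\Gamma}(\hat\eta)\{Y-m(\hat\eta)\},\qquad \nu=\dim(\cX+\Gamma)-d.
\end{equation}
This is the score statistic for adding the group indicators to the model, as in \citet{tsiatis}. The next inequality shows that it captures a fixed fraction of the \emph{entire} error caused by a wrong link.

\begin{proposition}\label{prop:key}
Assume conditions (A) and (C) of the Appendix. For every design, every partition and every $\eta\in J^n$, the vector $\delta=m(\theta)-m(\eta)$ satisfies
\[
\delta^\top M_{\cX+\Gamma}(\eta)\delta\ \ge\ c\|\delta\|^2-C\|\eta-P_\Gamma\eta\|^2,
\]
where $c,C>0$ depend only on $b$, $J$ and $L$.
\end{proposition}

\begin{proof}
By (C), $\theta=\phi(X^*\gamma)$ with $\phi$ increasing and bi-Lipschitz. Each coordinate of $w_0=\phi^{-1}(\theta)-\phi^{-1}(\eta)$ has the same sign as that of $\delta$ and a comparable size. Hence $w_0^\top\delta\ge c\|\delta\|^2$ and $\|w_0\|\le C\|\delta\|$. The vector
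\[
w=X^*\gamma-\phi^{-1}(P_\Gamma\eta)
\]
belongs to $\cX+\Gamma$, and $\|w-w_0\|\le L\sigma$, where $\sigma=\|\eta-P_\Gamma\eta\|$. Substituting $tw$ in (\ref{eq:M}) gives the lower bound $2t(c\|\delta\|^2-L\sigma\|\delta\|)-Ct^2(\|\delta\|^2+\sigma^2)$. Take $t$ to be a small constant.
\end{proof}

The true index already lies in $\cX$, so the statistic does not have to look for it. The groups need only be narrow on the fitted scale. We consider two ways of forming them.

\medskip\noindent\textbf{Rule 1.} Sort by $\hat\eta_i$ and form $G$ groups whose sizes differ by at most one. This is the usual HL rule.

\medskip\noindent\textbf{Rule 2.} Draw $\xi\sim N(0,I_n)$, and let $\tilde\eta\in\cX$ solve the likelihood equation with $Y+\rho\xi$ in place of $Y$, where $0<\rho\le1$. Sort by $\tilde\eta_i$. Start each group with the next $\lceil\sqrt G\rceil$ observations. Add further observations as long as the group then has at most $\lceil n/G\rceil$ members and range at most $1/G$. When fewer than $\lceil\sqrt G\rceil$ observations remain, they join the last group.

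\medskip Rule 1 is adequate when the fitted index is well spread. Rule 2 handles arbitrary designs, including those with gaps, heavy ties or zero slopes. The noise is used only to form the groups. Its role is to weaken their dependence on any one response, as in \citet{tt} and \citet{bj}. For fixed $d$, leverages of order $1/n$ and $G\asymp n^{2/5}$, one may take $\rho=n^{-1/6}$.

Theorem~\ref{thm:ghl} shows that with Rule 2 the test has asymptotic level $\alpha$, and has power tending to one whenever
\begin{equation}\label{eq:tradeoff}
\Delta_2\gg G^{-1}+G^{1/4}n^{-1/2}.
\end{equation}
The right side is smallest at $G\asymp n^{2/5}$, where it equals the optimal rate $n^{-2/5}$. The same holds for Rule 1 when the index is well spread. For $n^{1/5}\le d\le n^{1/3}/\log^6n$, the choices $G\asymp d^2\log^{11}n$ and $\rho=1$ give the rate $\sqrt{d/n}$ up to logarithms.

\subsection{The Classical and Naive HL Statistics}\label{sec:naive}

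The naive statistic $\widehat C_G^*$ of \citet{sll} divides each squared group residual by the sum of the fitted variances in the group. It is (\ref{eq:score}) with $\Gamma$ in place of $\cX+\Gamma$. The classical statistic $\widehat C_G$ uses the denominators $n_g\bar\pi_g(1-\bar\pi_g)$, where $\bar\pi_g$ is the mean fitted probability. Neither has access to the vector $w$ above.

To see the effect, let $n$ be even and $t_j=2j/n$ for $j\le n/2$. At each $t_j$ take two binary observations, labelled $\sigma=\pm1$, with
\begin{equation}\label{eq:example}
x=(1,\ t_j,\ e^{t_j+\eps\sigma})^\top,\qquad \theta=t_j+\eps\sigma.
\end{equation}
The third covariate can be thought of as an exposure, and the second as an inexact record of its logarithm. The true odds equal the exposure, so the truth is a GLM with a smooth link. Its distance from the logistic model is asymptotically $\eps$. However, the average of the two true probabilities at $t_j$ is within $O(\eps^2)$ of the logistic curve. Theorem~\ref{thm:hl} shows that, for $n^{-2/5}\ll\eps\ll n^{-1/4}$, the power of the GHL test tends to one while that of the two diagonal statistics tends to $\alpha$.

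\section{Discussion}\label{sec:disc}

Both suggestions of \citet{sll} hold in a precise form. Their statistic detects a wrong bi-Lipschitz link at the best possible rate, and its guarantee (\ref{eq:tradeoff}) improves with $G$ up to order $n^{2/5}$. Monotonicity alone is enough for this rate if a within-group rank statistic is added.

Some questions remain. The bounds in Theorem~\ref{thm:rate} agree up to constants for $d\le n^{1/5}/\log n$, and differ by at most a factor of order $\log n$ for larger $d$. Computing $T_2$ by enumeration takes $n^{O(d)}$ operations, and we do not know whether the same rate for all monotone links is attainable in time polynomial in $n$ and $d$. Theorem~\ref{thm:ghl} is limited to canonical null links and bounded linear predictors, and does not cover the variance-weighted groups used in the simulations of \citet{sll}. Finally, the results concern worst-case rates. We have not studied finite-sample performance, and against a particular smooth link a smaller $G$ may be more powerful.

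\section*{Appendix}

The first theorem needs no regularity conditions.

\begin{theorem}\label{thm:rate}
Let $Y$ be binary. There are positive constants $c,C,C_0,n_0$, depending only on $\alpha$, such that the following hold for $n\ge n_0$.
\begin{enumerate}[(i)]
\item For every continuous nondecreasing $m:\R\to[0,1]$, every $d$ and every distribution of $X$, the test (\ref{eq:split}) has level $\alpha$. It has power at least $1-\alpha$ against every law in $H_1$ with $\Delta_1\ge C(n^{-2/5}+\sqrt{d\log n/n})$.
\item For logistic $m$ and $2\le d\le n/\log n$,
\[
c\left(n^{-2/5}+\sqrt{\frac{d}{n\log n}}\right)\le\eps^*(n,d)\le C\left(n^{-2/5}+\sqrt{\frac{d\log n}{n}}\right).
\]
\end{enumerate}
\end{theorem}

The remaining theorems use the setting of Section~\ref{sec:ghl}. The design, $d$, $\theta$, $G$, $\rho$, $\gamma$ and $\phi$ may depend on $n$ in any way that the conditions allow. Let $h_i$ be the diagonal entries of the orthogonal projection onto $\cX$, and put $h_{\max}=\max_ih_i$.

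\medskip\noindent\textbf{Condition (A)}\\
The exponential family is fixed and nondegenerate. There are fixed compact intervals $J_0$ and $J$ of positive length, with $J_0$ interior to $J$ and $J$ interior to the natural parameter space, such that $\theta\in J_0^n$. By convention, the test rejects if a fit that it uses, $\hat\eta$ or $\tilde\eta$, does not exist in $J^n$.

\medskip\noindent\textbf{Condition (B)}\\
Rule 2 is used, with $G\le n^{2/3}$, $\ d\log^5n=o(\rho\sqrt G)$, and $d\,h_{\max}\log^2n=o(\rho^4)$. In this case put $r_n=1/G$.

\medskip\noindent\textbf{Condition (B$'$)}
\begin{enumerate}[(i)]
\item Rule 1 is used, $d$ is fixed, $h_{\max}=O(1/n)$, and $\log^{10}n\ll G\ll\sqrt n/\log^5n$.
\item There is a nonrandom $\eta^\circ\in\cX\cap J_0^n$ such that the projection of $m(\theta)-m(\eta^\circ)$ onto $\cX$ has bounded norm, and no interval of length $n^{-1/2}$ contains more than $O(\sqrt n)$ coordinates of $\eta^\circ$.
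\end{enumerate}
In this case put $r_n=n^{-1/2}\|\eta^\circ-P_{\Gamma^\circ}\eta^\circ\|$, where $\Gamma^\circ$ comes from applying Rule 1 to $\eta^\circ$. The natural choice of $\eta^\circ$ is the population fit. If its quantiles are regularly spaced, then $r_n=O(1/G)$.

\medskip\noindent\textbf{Condition (C)}\\
For some $\gamma\in\R^d$ and $\phi:\R\to\R$ we have $\theta_i=\phi(\gamma^\top x_i)$, where all difference quotients of $\phi$ lie in $[1/L,L]$ and $L$ is fixed.

\begin{theorem}\label{thm:ghl}
Assume (A) and either (B) or (B$'$).
\begin{enumerate}[(i)]
\item If $\theta\in\cX$, the rejection probability of the GHL test tends to $\alpha$.
\item If (C) holds and $\Delta_2/(r_n+G^{1/4}n^{-1/2})\to\infty$, the rejection probability tends to one.
\end{enumerate}
The resulting rate $n^{-2/5}$ cannot be improved. For each exponential family there are $c>0$ and equally spaced designs with $d=2$ on which, for large $n$, no level $\alpha$ test has power $1-\alpha$ against all $\theta$ satisfying (A), (C) with $L=2$, and $\Delta_2\ge cn^{-2/5}$.
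\end{theorem}

\begin{theorem}\label{thm:hl}
Fit a logistic model to (\ref{eq:example}), with $\eps=o(n^{-1/4})$, and use Rule 1 with $\log^{10}n\ll G\ll\sqrt n/\log^5n$. Then $\Delta_2\sim\eps$, and both $(\widehat C_G-G)/\sqrt{2G}$ and $(\widehat C^*_G-G)/\sqrt{2G}$ converge to $N(0,1)$. They have the same limit on this design under the null hypothesis $\theta=t_j$. In contrast, if $\eps n^{2/5}\to\infty$ and $G=\lceil n^{2/5}\rceil$, the power of the GHL test tends to one.
\end{theorem}

\section{Supporting Information: Proofs of the Theorems}

The constants $c$ and $C$ may change from line to line. We repeatedly use the fact that $k$ affine functions on $\R^d$ have at most $(2k+1)^d$ joint sign patterns. Three lemmas are deferred to Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:rate}}

\noindent\textbf{Moments of the statistics}\\
Condition on the first half of the sample and on all covariates. For the $N$ test observations put $\mu_i=m^*(X_i)$, $e=Y-\mu$ and $\delta=\mu-p$. Then $T_1=(e+\delta)^\top A(e+\delta)$, where $A=P_\Gamma-I/k$ has zero diagonal and $\|A\|_F^2\le G$. Since $\|\delta\|^2/k^2\le G$,
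\begin{equation}\label{eq:T1}
\Exp T_1=\|P_\Gamma\delta\|^2-\|\delta\|^2/k,\qquad \Var T_1\le C(G+\|P_\Gamma\delta\|^2).
\end{equation}
The vector $c(\gamma)$ has entries in $[-1,1]$ and takes at most $n^{Cd}$ values. By Hoeffding's inequality, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:T2}
\max_\gamma|c(\gamma)^\top e|\le C\sqrt{nd\log n}.
\end{equation}

\noindent\textbf{Level}\\
For a class of $[0,1]$-valued functions that contains the regression function and has VC-subgraph dimension $D$, least squares has expected squared $L_2$ error at most $CD\log n/n$ \citep[Theorems 9.4, 11.4 and 11.5]{gyorfi}. Minimizing only to within $1$ adds $O(1/n)$. Because $m$ is monotone, the class $\{m(\beta^\top x)\}$ has $D\le Cd$. Under $H_0$, therefore, $\Exp\|\delta\|^2\le Cd\log n$ unconditionally. Also $|c(\gamma)^\top\delta|\le\sqrt N\|\delta\|$. Markov's and Chebyshev's inequalities, with (\ref{eq:T1}) and (\ref{eq:T2}), show that the level is at most $\alpha$ when $C_0$ is large.

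\medskip\noindent\textbf{Power}\\
Let $\Delta_1\ge\eps=C_1(n^{-2/5}+\sqrt{d\log n/n})$, with $C_1$ large. Given $\tilde\beta$, the $|\delta_i|$ are independent, lie in $[0,1]$ and have mean at least $\eps$. Hence $\|\delta\|_1\ge N\eps/2$ with probability at least $1-4/(N\eps)$. The ranges of $p$ in the groups sum to at most one, so $\|p-P_\Gamma p\|_1\le k\le N\eps/24$. Writing $D_\mu=\|\mu-P_\Gamma\mu\|_1$, we have
\begin{equation}\label{eq:tri}
N\eps/2\le\|\delta\|_1\le D_\mu+\|P_\Gamma\delta\|_1+k.
\end{equation}

Suppose first that $D_\mu\ge N\eps/6$. At the true $\gamma$, monotonicity of $F$ gives
\[
c(\gamma)^\top\mu=\frac1{2k}\sum_g\sum_{i,j\in g}|\mu_i-\mu_j|\ge D_\mu/2.
\]
Since $c(\gamma)$ sums to zero in each group, $|c(\gamma)^\top p|\le k$. On the event (\ref{eq:T2}), $T_2\ge N\eps/24-C\sqrt{nd\log n}$, which exceeds its threshold.

Otherwise (\ref{eq:tri}) gives $\|P_\Gamma\delta\|_1\ge N\eps/6$ and $\|\delta\|_1\le3\|P_\Gamma\delta\|_1$. Then
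\[
\|P_\Gamma\delta\|^2\ge N\eps^2/36\ge cC_1^2(\sqrt G+d\log n),\qquad \|\delta\|^2/k\le3\sqrt N\|P_\Gamma\delta\|/k\le C\|P_\Gamma\delta\|.
\]
By (\ref{eq:T1}), $T_1$ exceeds its threshold with probability at least $1-\alpha/2$. This proves (i), and with it the upper bound in (ii).

\medskip\noindent\textbf{The lower bound $n^{-2/5}$}\\
Let $X=(1,X_2,Z)$, with $X_2$ uniform on $[0,1]$ and independent of $Z\sim N(0,I_{d-2})$. Let the index $u$ be either $X_2$ or a linear function of $Z$. For any $\beta$ we can write $\beta^\top X=su+\chi$, where $s$ is a scalar and $\chi$ is independent of $u$ and has a log-concave, possibly degenerate, law. Put $\psi(u)=\Exp\{m(\beta^\top X)\mid u\}$. The logistic density is log-concave, and convolution preserves log-concavity, so $\psi'$ is a multiple of a log-concave function. Thus $\psi$ is convex on one side of some point and concave on the other. By Jensen's inequality,
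\begin{equation}\label{eq:jensen}
\Exp|F(u)-m(\beta^\top X)|\ge\Exp|F(u)-\psi(u)|.
\end{equation}
For a frequency $\omega$, put $a=c_0/\omega$, where $c_0=\frac12\min_{|u|\le2}m'(u)$.

Take $u=X_2$ and $\omega=2\pi K$, with $K$ an integer. For $\sigma\in\{\pm1\}^K$, let $F_\sigma(u)=m(u)+a\sigma_j\sin(\omega u)$ on $[(j-1)/K,j/K]$, and $F_\sigma=m$ outside $[0,1]$. Each $F_\sigma$ is increasing. Lemma~\ref{lem:sine} applies on all but one of the $K$ intervals, so (\ref{eq:jensen}) gives $\Delta_1\ge ca$.

The likelihood ratios $\ell_\sigma$ against the null mean $m(X_2)$ satisfy $\Exp_0(\ell_\sigma\ell_{\sigma'})=(1+\sum_j\sigma_j\sigma_j'w_j)^n$, where $0\le w_j\le Ca^2/K$. The second moment of their uniform mixture is therefore at most
\[
\prod_j\cosh(nw_j)\le\exp(Cn^2/K^5).
\]
If $K$ is a large multiple of $n^{2/5}$, the total variation distance between the mixture and the null law is below $1-2\alpha$. Hence $\eps^*\ge cn^{-2/5}$.

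\medskip\noindent\textbf{The lower bound $\sqrt{d/(n\log n)}$}\\
We may assume that $d\ge n^{1/5}$. Put $d'=d-2$, and draw $\gamma$ uniformly from $\{\pm c_1/\sqrt n\}^{d'}$, with $c_1$ small. Given $\gamma$, the index $u=\gamma^\top Z$ is $N(0,\tau^2)$, where $\tau^2=c_1^2d'/n$. Set $\omega=3\sqrt{\log n}/\tau$, and let $u_0\in[1,2]$ be a multiple of $2\pi/\omega$. We compare the null mean $m(u)$ with the increasing function
\[
F(u)=m(u)+a\sin(\omega u)1(|u|\le u_0),
\]
mixing over $\gamma$ in both cases. The interval $[0,\tau]$ contains a diverging number of periods, and $u$ has density at least $c/\tau$ there. Lemma~\ref{lem:sine} and (\ref{eq:jensen}) give $\Delta_1\ge ca\ge c\sqrt{d/(n\log n)}$.

Let $R_i$ be the mixture in which the first $i$ responses have mean $F(u)$ and the others have mean $m(u)$. Let $\mathcal D$ denote all observations except the $i$th. The law of $(\gamma,\mathcal D)$ is the same under $R_{i-1}$ and $R_i$, and $X_i$ is independent of this pair. Let $\gamma'$ be a new draw from the conditional law of $\gamma$ given $\mathcal D$. The Cauchy-Schwarz inequality and the normal characteristic function give
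\begin{align}
\mathrm{TV}(R_{i-1},R_i)&=\Exp\bigl|\Exp\{(F-m)(\gamma^\top Z_i)\mid\mathcal D,Z_i\}\bigr|\notag\\
&\le P(|u|>1)+\bigl[\Exp\exp(-\omega^2\|\gamma-\gamma'\|^2/2)\bigr]^{1/2}.\label{eq:hybrid}
\end{align}
The first term is $O(n^{-2})$, because $\tau^2\le c_1^2/\log n$.

For the second term, consider a reference law under which the responses are independent fair coin tosses and $\gamma'$ is drawn from $\mathcal D$ by the same rule. Under this law $\gamma'$ is independent of $\gamma$, so the two differ in at most $d'/4$ coordinates with probability at most $e^{-d'/8}$. Both $|m(u)-1/2|$ and $|F(u)-1/2|$ are at most $|u|$. Hence the likelihood ratio of the actual law to the reference law has second moment at most $(1+4\tau^2)^n\le e^{4c_1^2d'}$. By Cauchy-Schwarz, the same event has actual probability at most $e^{-d'/32}$ when $c_1$ is small.

Outside that event, $\|\gamma-\gamma'\|\ge\tau$. So (\ref{eq:hybrid}) is at most $O(n^{-2})+(e^{-d'/32}+n^{-9/2})^{1/2}$. Summing over $i$ gives $\mathrm{TV}(R_0,R_n)\to0$. Since $R_0$ is a mixture of null laws and $R_n$ a mixture of alternatives, the proof is complete.\qed

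\subsection{Proof of Theorem~\ref{thm:ghl}}\label{sec:proofghl}

\noindent\textbf{Further notation}\\
Put $\Lambda=d\log^5n$, so that $\Lambda=o(\sqrt G)$. Let $U$ be an $n\times d$ matrix whose columns are an orthonormal basis of $\cX$. Its rows $u_i^\top$ satisfy $\|u_i\|^2=h_i$. Write $e=Y-m(\theta)$ and $v_i=\Var(e_i)$. For a partition with $K$ groups, define
\[
V_g=\sum_{i\in g}v_i,\qquad W_g=V_g^{-1/2}\sum_{i\in g}e_i,\qquad T=\sum_gW_g^2.
\]

We may assume that $|e_i|\le C\log n$. Indeed, the $e_i$ have uniformly exponential tails. Let $E_i$ be the union of $\{|e_i|>C'\log n\}$ and an independent event of probability $n^{-10}$, and replace $e_i$ on $E_i$ by $\Exp(e_i\mid E_i)$. For large $C'$, the new variables are independent, centred, bounded by $C\log n$, and all equal to the old ones with probability tending to one. Their absolute moments do not increase. Their variances change by $O(n^{-5})$, which changes $T$ by $o(1)$.

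Talagrand's inequality \citep[Theorem 7.12]{blm} implies that a convex $1$-Lipschitz function of independent variables bounded by $B$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/B^2)$. Hence, for any family of at most $n^{Cd}$ convex $C$-Lipschitz functions $\Phi$,
\begin{equation}\label{eq:unif}
\max_\Phi|\Phi(e)-\Exp\Phi(e)|+\max_\Phi|\Phi(e^2)-\Exp\Phi(e^2)|\le C\sqrt\Lambda,
\end{equation}
both with probability tending to one and in $L_p$ norm for each fixed $p$.

\medskip\noindent\textbf{The groups}\\
Let $\mathcal E$ be the event that the required fits exist in $J^n$. If the fit used for grouping does not, we define the partition by applying the rule to a constant vector. The partition formed from $\eta\in\cX$ is determined by the signs of $\eta_i-\eta_j$ and $\eta_i-\eta_j-1/G$. The family $\cP$ of possible partitions therefore has at most $n^{Cd}$ members. Each member satisfies
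\begin{equation}\label{eq:groups}
G/4\le K\le CG,\qquad \min_gn_g\ge\sqrt G.
\end{equation}
This is clear for Rule 1. Under Rule 2, no group has more than $4n/G$ members. Every group but the last either has $\lceil n/G\rceil$ members or starts more than $1/G$ below the next group. There are at most $G$ groups of the first kind and $|J|G$ of the second.

We also have, on $\mathcal E$,
\begin{equation}\label{eq:SS}
\|\hat\eta-P_\Gamma\hat\eta\|^2\le C(nr_n^2+\sqrt G)+O_P(d).
\end{equation}
For Rule 2, set aside the final leftover observations. Groups with more than $\lceil\sqrt G\rceil$ members then have range at most $1/G$, and the ranges of the others sum to at most $|J|$. Including the leftovers, $\|\tilde\eta-P_\Gamma\tilde\eta\|^2\le n/G^2+2\lceil\sqrt G\rceil|J|^2$. The two likelihood equations give
\[
c\|\tilde\eta-\hat\eta\|^2\le\{m(\tilde\eta)-m(\hat\eta)\}^\top(\tilde\eta-\hat\eta)=\rho\,\xi^\top(\tilde\eta-\hat\eta),
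\]
so $\|\tilde\eta-\hat\eta\|\le C\|U^\top\xi\|=O_P(\sqrt d)$. This proves (\ref{eq:SS}) for Rule 2. For Rule 1, Lemma~\ref{lem:fit} gives $P(\mathcal E)\to1$ and $\|\hat\eta-\eta^\circ\|=O_P(1)$. Sorting two vectors does not increase the distance between them, so (\ref{eq:SS}) again holds.

\medskip\noindent\textbf{An expansion of the statistics}\\
For $\cL\in\{\Gamma,\cX+\Gamma\}$ and $\eta\in\cX\cap J^n$, put
\[
\delta=m(\theta)-m(\eta),\qquad s_\cL=\delta^\top M_\cL(\eta)\delta,\qquad R=\|P_\Gamma\{m'(\theta)-m'(\eta)\}\|.
\]
Note that $R\le C\|\delta\|$. We claim that, with probability tending to one, the following hold for all these $\eta$ and all partitions in $\cP$:
\begin{equation}\label{eq:three}
0\le e^\top(M_{\cX+\Gamma}-M_\Gamma)e\le C\Lambda,\qquad |e^\top M_\cL\delta|\le C\sqrt{\Lambda(1+s_\cL)},\qquad \sum_gW_g^4\le CG.
\end{equation}
If the columns of $B$ are an orthonormal basis of $\cL$, then $M_\cL=B(B^\top VB)^{-1}B^\top$. This matrix has norm at most $C$ and is $C$-Lipschitz in $\eta$. It is therefore enough to consider an $n^{-4}$-net of $\cX\cap J^n$, which has at most $n^{Cd}$ points. Now apply (\ref{eq:unif}) three times. The matrix $M_{\cX+\Gamma}-M_\Gamma$ is positive semidefinite with rank at most $d$, so $\|(M_{\cX+\Gamma}-M_\Gamma)^{1/2}e\|$ has mean at most $C\sqrt d$. The linear form $e^\top M_\cL\delta$ has coefficient norm at most $C\sqrt{s_\cL}$. Finally, $\|W\|_4$ is convex and $C$-Lipschitz in $e$, with mean at most $CG^{1/4}$. This proves (\ref{eq:three}).

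With $\hat V_g=\sum_{i\in g}m'(\eta_i)$, Cauchy-Schwarz and (\ref{eq:groups}) give
\[
|e^\top M_\Gamma e-T|=\Bigl|\sum_gW_g^2\,\frac{V_g-\hat V_g}{\hat V_g}\Bigr|\le CR\Bigl(\sum_g\frac{W_g^4}{n_g}\Bigr)^{1/2}\le CRG^{1/4}.
\]
Now take $\eta=\hat\eta$, so that $Y-m(\hat\eta)=e+\delta$. On $\mathcal E$, apart from an event of vanishing probability,
\begin{equation}\label{eq:expand}
\bigl|(e+\delta)^\top M_\cL(e+\delta)-T-s_\cL\bigr|\le C\bigl(\Lambda+\sqrt{\Lambda s_\cL}+RG^{1/4}\bigr).
\end{equation}

\noindent\textbf{Level and power}\\
Since $K-d\le\nu\le K$, the critical value is $K+z_\alpha\sqrt{2K}+o(\sqrt G)$, where $z_\alpha$ is the upper $\alpha$ normal quantile. By Lemma~\ref{lem:clt}, $(T-K)/\sqrt{2K}$ converges to $N(0,1)$, whether or not the model is correct.

If $\theta\in\cX$, Lemma~\ref{lem:fit} gives $P(\mathcal E)\to1$ and $\|\delta\|^2=O_P(d)$. Then (\ref{eq:score}) and (\ref{eq:expand}) give $\GHL=T+o_P(\sqrt G)$, proving (i).

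Under (C), combine (\ref{eq:expand}) with Proposition~\ref{prop:key} and (\ref{eq:SS}). On $\mathcal E$, apart from an event of vanishing probability,
\[
\GHL\ge T+\tfrac12s_{\cX+\Gamma}-C\Lambda-C\|\delta\|G^{1/4}\ge T+c\|\delta\|^2-C(nr_n^2+\sqrt G).
\]
Here $\|\delta\|^2\ge c\|\theta-\hat\eta\|^2\ge cn\Delta_2^2$ and $T=K+O_P(\sqrt G)$. Outside $\mathcal E$ the test rejects. This proves (ii).

\medskip\noindent\textbf{Optimality}\\
Let $x_i=(1,t_i)^\top$, with the $t_i$ equally spaced in an interval $[t_-,t_+]$ interior to $J_0$. For an integer $k$ of order $n^{2/5}$, put $\omega=2\pi k/(t_+-t_-)$ and $a=1/(2\omega)$. Let $\theta_i=t_i+z_i$, where $z_i=a\sigma_j\sin\{\omega(t_i-t_-)\}$ in the $j$th period and $\sigma\in\{\pm1\}^k$. Condition (C) holds with $L=2$. Over each period, a sine is at a fixed positive root mean square distance from all straight lines, so $\Delta_2\ge ca$. The likelihood ratios against $\theta=t$ satisfy
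\[
\log\Exp_0(\ell_\sigma\ell_{\sigma'})=\sum_i\{b(t_i+z_i+z_i')-b(t_i+z_i)-b(t_i+z_i')+b(t_i)\}=\sum_ib''(t_i)z_iz_i'+O(na^3).
\]
Their mixture has second moment at most $\exp\{Cn^2/k^5+o(1)\}$. Taking $k$ to be a large multiple of $n^{2/5}$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:hl}}

Regard $t$ and $\sigma$ as $n$-vectors. The matrix $X^{*\top}X^*/n$ converges to the nonsingular Gram matrix of $1,t,e^t$ on $[0,1]$, so $h_{\max}=O(1/n)$. Summing over pairs gives
\[
X^{*\top}\sigma=O(n\eps),\qquad X^{*\top}\{m(\theta)-m(t)\}=O(n\eps^2).
\]
The first relation shows that $\Delta_2\sim\eps$. The second shows that (B$'$) holds with $\eta^\circ=t$, $J_0=[-1,2]$ and $r_n=O(1/G)$. Condition (C) holds with $\phi=\log$ on $[1/2,4]$, extended linearly. The statement about the GHL test now follows from Theorem~\ref{thm:ghl}.

By Lemma~\ref{lem:fit}, the fitted coefficients are $(0,1,0)+O_P(n^{-1/2})$. The two fitted linear predictors in a pair therefore differ by $O_P(\eps n^{-1/2})$, uniformly over pairs. For fixed $\sigma$, successive fitted linear predictors are at least $1/n$ apart with probability tending to one. Hence each group boundary separates $O_P(1+\eps\sqrt n)$ pairs, uniformly over boundaries.

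For $f\in\{m,m'\}$, the vector $f(\theta)-f(\hat\eta)$ differs from the vector with coordinates $\eps\sigma_if'(t_i)$ by a vector of norm $O(\sqrt n\eps^2)+O_P(1)$. In the group sums of $\sigma_if'(t_i)$, complete pairs cancel. Therefore
\[
\|P_\Gamma\{f(\theta)-f(\hat\eta)\}\|^2=O_P\Bigl(1+\frac{G^2}{n}\,\eps^2(1+\eps\sqrt n)^2\Bigr)=O_P(1).
\]
So $s_\Gamma$ and $R$ are $O_P(1)$. This is also true when $\theta=t$, since then $\|\theta-\hat\eta\|=O_P(1)$. In both cases, (\ref{eq:expand}) with $\cL=\Gamma$ gives $\widehat C_G^*=T+o_P(\sqrt G)$, and Lemma~\ref{lem:clt} gives the limit.

Finally, $n_g\bar\pi_g(1-\bar\pi_g)=\hat V_g+\sum_{i\in g}\{m(\hat\eta_i)-\bar\pi_g\}^2$, and the largest group range is $O_P(1/G)$. Hence $\widehat C_G=\widehat C_G^*\{1+O_P(G^{-2})\}$.\qed

\subsection{Three Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:sine}
Let $m$ be logistic, $a=c_0/\omega$, and $I=[2\pi j/\omega,2\pi(j+1)/\omega]$ for an integer $j$. If $\omega$ is large and $\psi$ is convex or concave on $I$, then
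\[
\int_I|m(u)\pm a\sin(\omega u)-\psi(u)|\,du\ge a|I|/48.
\]
\end{lemma}

\begin{proof}
On the middle half of $I$, take central second differences with step $|I|/4$. The second difference of $\sin(\omega u)$ is $-2\sin(\omega u)$, that of $m$ is $O(\omega^{-2})$, and that of $\psi$ has constant sign. The middle half contains an interval of length $|I|/12$ where the sine is at least $\sqrt3/2$, and another where it is at most $-\sqrt3/2$. On one of them, the second difference of $m\pm a\sin(\omega\,\cdot)-\psi$ has absolute value at least $a$. The integral of that absolute value is at most four times the integral in the statement.
\end{proof}

\begin{lemma}\label{lem:fit}
Assume (A). Let $\eta^\circ\in\cX\cap J_0^n$, $y\in\R^n$ and $r=\|U^\top\{y-m(\eta^\circ)\}\|$. If $r\sqrt{h_{\max}}\le c$, then $X^{*\top}\{y-m(\eta)\}=0$ has a unique solution $\eta\in\cX\cap J^n$, and $\|\eta-\eta^\circ\|\le Cr$.
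\end{lemma}

\begin{proof}
We may assume that $r>0$. For $w\in\cX$ we have $\|w\|_\infty\le\sqrt{h_{\max}}\|w\|$, so $\eta^\circ+w\in J^n$ whenever $\|w\|\le Cr$. On this ball, the strictly concave function $y^\top\eta-\sum_ib(\eta_i)$ exceeds its value at the centre by at most $r\|w\|-\frac12\|w\|^2\min_Jb''$. This is negative on the boundary if $C$ is large, so the maximum is attained in the interior.
\end{proof}

\begin{lemma}\label{lem:clt}
Under (A) and either (B) or (B$'$), with the notation of Section~\ref{sec:proofghl}, $(T-K)/\sqrt{2K}\xrightarrow{d}N(0,1)$.
\end{lemma}

\begin{proof}
Write $T=e^\top A_0e$, where $(A_0)_{ij}=1\{g(i)=g(j)\}/V_{g(i)}$.

\medskip\noindent\emph{Condition (B$'$).} Let $A_0^\circ$ and $T^\circ$ correspond to the nonrandom groups formed from $\eta^\circ$. Then $T^\circ$ is a sum of $G$ independent terms with mean $1$, variance $2+o(1)$ and bounded fourth moments, so Lyapunov's theorem applies to it.

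By Lemma~\ref{lem:fit}, $\|\hat\eta-\eta^\circ\|_\infty=O_P(n^{-1/2})$. By (B$'$)(ii), ranks under the two vectors differ by $O_P(\sqrt n)$, uniformly, so each group gains or loses $O_P(\sqrt n)$ members. Entries of $A_0-A_0^\circ$ involving an observation that changes group contribute $O_P(G\sqrt n\cdot G/n)$ to its squared Frobenius norm. The other entries change only through $V_g$, and contribute $O_P(G^3/n)$. Thus $\|A_0-A_0^\circ\|_F=O_P(Gn^{-1/4})$.

For each fixed partition in $\cP$, the form $e^\top(A_0-A_0^\circ)e$ has mean zero. The Hanson-Wright inequality \citep{rv} bounds a centred quadratic form with matrix $D$, in independent centred variables bounded by $B$, by $CB^2(\|D\|_F\sqrt t+\|D\|t)$, except with probability $2e^{-t}$. A union bound over $\cP$ gives
\[
T-T^\circ=O_P(Gn^{-1/4}\log^{5/2}n+\log^3n)=o_P(\sqrt G).
\]

\noindent\emph{Condition (B).} Here the partition is a function of $Z=U^\top e+\rho\zeta$, where $\zeta=U^\top\xi\sim N(0,I_d)$ is independent of $e$. Let $A$ be $A_0$ with its diagonal removed. Then
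\[
T-K=\sum_i(e_i^2-v_i)/V_{g(i)}+e^\top Ae.
\]
By (\ref{eq:groups}), the coefficient vector in the first sum has norm at most $CG^{1/4}$. By (\ref{eq:unif}), that sum is $O_P(G^{1/4}\sqrt\Lambda)=o_P(\sqrt G)$. It remains to treat $Q=e^\top q$, where $q=Ae/\sqrt{2K}$.

Put $V=\diag(v_i)$. For each fixed partition, $\|A\|\le C$, and
\[
\Exp\|V^{1/2}Ae\|^2=K-\sum_iv_i^2/V_{g(i)}^2=K-O(\sqrt G),\qquad \Exp\|U^\top VAe\|^2\le Cd.
\]
Apply (\ref{eq:unif}) to these two norms and to the coordinates of $Ae$. For the random partition, it follows that in each fixed $L_p$ norm
\begin{equation}\label{eq:q}
\Bigl|2\sum_iv_iq_i^2-1\Bigr|+\|q\|_\infty+\|U^\top Vq\|\le C\sqrt{\Lambda/G},\qquad \|q\|\le C.
\end{equation}

We now use Stein's method. It suffices to show that $\Exp\{Qf(Q)-f'(Q)\}\to0$ whenever $f$, $f'$ and $f''$ are bounded \citep[Lemma 2.4]{cgs}. Let $e_i'$ be an independent copy of $e_i$, and put
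\[
D_i=e_i'-e_i,\qquad a_i=u_i^\top\zeta/\rho,\qquad \lambda_i=h_i/\rho^2,\qquad \ell_i=\exp(D_ia_i-D_i^2\lambda_i/2).
\]
Exchange $e_i$ and $e_i'$ while holding $Z$ fixed. This multiplies the joint density of $(e,e_i',Z)$ by $\ell_i$. It leaves the partition and $q_i$ unchanged, and changes $Q$ to $Q+2D_iq_i$. Therefore
\[
\Exp\{Qf(Q)\}=\sum_i\Exp\{e_i'q_if(Q+2D_iq_i)\ell_i\}.
\]
Taylor's theorem gives
\[
f(Q+2D_iq_i)\ell_i=f(Q)(1+D_ia_i)+2D_iq_if'(Q)+O\bigl(D_i^2q_i^2+|\ell_i-1-D_ia_i|+|D_iq_i||\ell_i-1|\bigr).
\]
Given $(e,\zeta)$, the variables $e_i'$ and $e_i'D_i$ have means $0$ and $v_i$. The main terms thus contribute
\[
\rho^{-1}\Exp\{f(Q)\,\zeta^\top U^\top Vq\}+\Exp\Bigl\{2f'(Q)\sum_iv_iq_i^2\Bigr\}=\Exp f'(Q)+O\bigl(\rho^{-1}\sqrt{d\Lambda/G}\bigr),
\]
by (\ref{eq:q}).

For the remainders, put $y=D_i^2\lambda_i$, which is at most $1$ for large $n$ by (B). Given $(e,e_i')$, the variables $\ell_i-1$ and $\ell_i-1-D_ia_i$ have second moments $e^y-1\le2y$ and $e^y-1-y\le y^2$. By Cauchy-Schwarz and (\ref{eq:q}), the three remainders contribute at most constant multiples of
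\begin{align*}
\log^2n\ \Exp(\|q\|_\infty\|q\|^2)&\le C\Lambda/\sqrt G,\\
(\Exp\|q\|^2)^{1/2}\Bigl(\sum_i\lambda_i^2\Bigr)^{1/2}&\le C\rho^{-2}\sqrt{d\,h_{\max}},\\
\Bigl(\Exp\sum_iq_i^4\Bigr)^{1/2}\Bigl(\sum_i\lambda_i\Bigr)^{1/2}&\le C\rho^{-1}\sqrt{d\Lambda/G}.
\end{align*}
All of these tend to zero under (B).
\end{proof}

\end{document}
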